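# A Nested Dissection Construction of the Smith Normal Form of a Sparse Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a Las Vegas algorithm for the Smith form, without multipliers, of a sparse matrix over $\mathbb Z$ or over $K[\lambda]$ for any field $K$. The matrix may have any shape and rank. Suppose it has $n$ rows and columns in all and entries of bit length or degree at most $d$, and that it has bandwidth $w$ or is given with a tree decomposition of width $w$. The algorithm then finds all invariant factors in an expected $\tilde O(w^{\omega-1}nd)$ bit or field operations, where $\omega$ is an exponent of matrix multiplication. This is nearly linear for fixed $w$. The Frobenius form of a matrix with a planar graph, and the sandpile group of a simple planar graph, are obtained in an expected $O(n^{1.69})$ operations.

**Keywords:** Smith form, Frobenius form, sparse matrix, treewidth, nested dissection, symbolic computation

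**AMS subject classifications:** 68W30, 15A21, 65F50

## 1. Introduction

The Smith form classifies matrices over a principal ideal domain up to invertible row and column operations. Let $R$ be $\mathbb Z$ or $K[\lambda]$. For every matrix $A$ over $R$ there are unimodular matrices $U$ and $V$ such that

$$UAV=\operatorname{diag}[d_1,\dots,d_\rho]\oplus 0,\qquad d_1\mid d_2\mid\cdots\mid d_\rho\neq 0 .$$

The $d_i$ are the *invariant factors* of $A$. For $A=\lambda I-M$ they give the Frobenius form of $M$ and the sizes of its Jordan blocks. For a general matrix polynomial they give the zero structure of a linear system [19]. Over $\mathbb Z$ they give the homology of a complex and the sandpile group of a graph. The matrices in these applications are often large and sparse.

For dense nonsingular matrices of order $n$ and degree or bit length $d$, Las Vegas algorithms of cost $\tilde O(n^\omega d)$ are known. They are due to Storjohann [21] over $K[\lambda]$ and to Birmpilis, Labahn and Storjohann [3] over $\mathbb Z$. Sparse matrices have mostly been treated as black boxes [6, 7, 11, 12, 24]. Those methods apply to every sparsity pattern, but their general bounds are at least quadratic in $n$.

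Over a field, elimination does much better when the graph of the matrix has small separators. Nested dissection and its relatives give ranks and determinants in nearly linear time for bounded treewidth, and in subquadratic time for planar graphs [1, 8, 16]. Fürer [10] computes the characteristic polynomial of a tree in nearly linear time. These quantities do not determine the invariant factors. The usual elimination for the Smith form takes its pivots in an order dictated by divisibility, which ignores the graph and changes from prime to prime.

Wilkening and Yu [25] compute a local Smith form at each irreducible factor of the determinant and then join the results. They suggest fill-reducing pivot orders for sparse input, and they note the drawback that every factor needs its own calculation. There can be $nd$ factors, so separate passes through the matrix again take quadratic time. We show that all primes can be handled in one sparse elimination.

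The *graph* of $A$ is the bipartite graph on its rows and columns, with an edge for each nonzero entry. An ordering of the vertices has *width* at most $w$ if every initial segment contains at most $w$ vertices with a neighbor outside the segment. For integers we write $\deg a=\log_2|a|$. An *operation* is a bit operation for $\mathbb Z$ and a field operation for $K[\lambda]$. We fix $\omega\in(2,3]$ such that matrices of order $m$ can be multiplied in $O(m^\omega)$ ring operations.

**Theorem 1.** *Let $A$ be a matrix over $R$, of any shape and rank, with $n$ rows and columns in all and entries of degree at most $d$, where $d\ge1$. Suppose its nonzero entries are given together with an ordering of width at most $w$, where $1\le w\le n$. A Las Vegas algorithm computes the rank and all invariant factors of $A$ in an expected $\tilde O(w^{\omega-1}nd)$ operations.*

To our knowledge, no subquadratic bound for this problem has been published, even for fixed $w$. No assumption is made on the number of nontrivial invariant factors, and nothing is factored into primes.

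The algorithm joins two halves of the matrix by a low-rank update, as in Cuppen's eigenvalue method [5]. Published update algorithms for the Frobenius form either assume a generic matrix or pay a factor equal to the number of invariant factors [4, 9]. The main new ingredient, in Section 3, is a quotient algorithm that needs neither. Section 4 proves Theorem 1, and Section 5 gives its consequences for banded, tree-like and planar matrices. Appendix A adapts a known dense integer routine to polynomials.

## 2. Preliminaries

Let $F$ be the fraction field of $R$, and let $T=F/R$. We extend $\deg$ to $F$ by $\deg(a/b)=\deg a-\deg b$. A matrix over $F$ is *integral* if its entries lie in $R$, and its degree is the largest degree of an entry. Images, kernels and ranks of matrices over $F$ are taken over $F$.

The notation $\tilde O$ hides a fixed power of $L=\log_2(nd+2)$. All parameters below are polynomially bounded in $nd$. Multiplication, division with remainder and extended gcds in degree $h$ cost $\tilde O(h)$.

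Random elements are drawn from a set $\Omega$ of size $(nd+2)^{c}$, for a large constant $c$. It is an initial segment of the positive integers or a subset of $K$. If $K$ is too small we pass to an extension of degree $O(L)$, which changes neither the invariant factors nor the cost bound.

We often cut entries into digits, as in the partial linearization of [13]. Let $z=2^h$ or $z=\lambda^h$. If $B$ is integral and has $k$ rows whose degrees sum to $N$, then expansion in base $z$ gives

$$B=\mathcal E\tilde B. \tag{1}$$

Here $\tilde B$ has $O(k+N/h)$ rows and degree at most $h$, and $\mathcal E$ is block diagonal with blocks $[1,z,\dots,z^{e-1}]$.

### 2.1. Smith Forms and Marked Modules

For an $n_1\times n_2$ integral matrix $A$, let

$$G(A)=(R^{n_1}\cap\operatorname{im}A)/AR^{n_2}\;\cong\;\bigoplus_i R/d_i .$$

The Smith form is determined by this module and the rank.

An *ordered module* is a sum $G=R/s_1\oplus\dots\oplus R/s_k$, where the $s_i$ are nonzero nonunits and $s_{i+1}\mid s_i$. Trivial summands are always discarded. With $\deg G=\sum\deg s_i$ we have

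$$k\le\deg G,\qquad \deg s_i\le(\deg G)/i. \tag{2}$$

An element of $G$ is stored as a column of remainders. A *character* is a homomorphism $G\to T$. It has the form $g\mapsto\sum c_ig_i/s_i$ and is stored as the row of remainders $c_i$. The characters form a module $G^*$ with the same $s_i$, and $G^{**}=G$.

*Marks* are distinguished elements and characters. To *compute a module with marks* means to find an isomorphic ordered module and the coordinates of all the marks under one isomorphism.

**Lemma 2.** *A direct sum of cyclic modules of total degree $N$, with $m\geq1$ marks, can be put in ordered form in $\tilde O(mN)$ operations.*

*Proof.* Let $g=\gcd(a,b)$, $a=ga'$, $b=gb'$ and $xa'+yb'=1$. The map

$$R/a\oplus R/b\to R/(ga'b')\oplus R/g,\qquad (u,v)\mapsto(yb'u+xa'v,\;u-v)$$

is an isomorphism, with inverse $(u,v)\mapsto(u+xa'v,\;u-yb'v)$. It preserves the total degree. At every prime it sorts the two multiplicities. Use it as the comparator in Batcher's sorting network [2], which has $O(L^2)$ layers. Each layer costs $\tilde O(N)$ per mark. ∎

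### 2.2. Linear Algebra in $R/t$

We use two deterministic algorithms from [20, Proposition 7.16 and Chapter 4]. For a matrix over $R/t$ with $O(u)$ rows and columns, they compute in $\tilde O(u^\omega\deg t)$ operations

- the Smith form, with invertible multipliers;
- the Howell form.

The first also inverts invertible matrices. The second turns generators of a submodule of $(R/t)^u$ into a triangular basis, of degree at most $\deg t$, for its preimage in $R^u$.

**Lemma 3.** *Let $Y$ be an $a\times c$ matrix over $R/t$, and let $u=\min(a,c)$. In $\tilde O(acu^{\omega-2}\deg t)$ operations one can find invertible $U,U'$ such that $UYU'$ is diagonal. They are given as products of $O(a/u)$ and $O(c/u)$ matrices respectively, each acting on at most $2u$ coordinates.*

*Proof.* Suppose $a\ge c$. Take $2u$ nonzero rows, or all of them if there are fewer. The left multiplier of their Smith form leaves at most $u$ of them nonzero. Repeat until at most $u$ nonzero rows remain, and take the Smith form of these. If $a<c$, transpose. ∎

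In particular, $U^{\pm1}$ can be applied to $m\ge u$ rows or columns in $\tilde O(amu^{\omega-2}\deg t)$ operations.

### 2.3. Compact Matrices

We need the following results on dense matrices.

**Theorem 4.** *Let $W$ be integral, of order $m$ and degree at most $h$, where $h\geq1$. Las Vegas algorithms of expected cost $\tilde O(m^\omega h)$ compute:*

*(a) the rank of $W$;*

*(b) if $W$ is nonsingular, its Smith form $D$ and integral matrices $C,B$ such that $W^{-1}-CD^{-1}B$ is integral, with column $i$ of $C$ and row $i$ of $B$ reduced modulo $d_i$.*

Part (a) is proved in [22] for $\mathbb Z$ and in [23] for $K[\lambda]$. Part (b) for $\mathbb Z$ is the outer product adjoint formula of [3, Section 9]. We derive it for $K[\lambda]$ in Appendix A.

Fix integers $m,h\geq1$. A matrix $X$ over $F$ is *compact* if it is given as $CW^{-1}B$, where $C,W,B$ are integral, with dimensions $\tilde O(m)$ and degree $\tilde O(h)$. Submatrices of compact matrices are compact, and so are sums and concatenations of $O(L)$ of them. Products and inverses are compact because

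$$X_1X_2=[C_1,\,0]\begin{bmatrix}W_1&-B_1C_2\\0&W_2\end{bmatrix}^{-1}\begin{bmatrix}0\\B_2\end{bmatrix},\qquad 
X^{-1}=-[0,\,I]\begin{bmatrix}W&B\\C&0\end{bmatrix}^{-1}\begin{bmatrix}0\\I\end{bmatrix}. \tag{3}$$

Let $\mathcal N$ be the upper shift matrix. Then $[1,z,\dots,z^{e-1}]$ is the first row of $(I-z\mathcal N)^{-1}$. By (1), an integral matrix with dimensions $\tilde O(m)$ is therefore compact whenever its row degrees, or its column degrees, sum to $\tilde O(mh)$.

**Lemma 5.** *For a compact matrix $X$, each of the following takes an expected $\tilde O(m^\omega h)$ operations:*

*(a) finding the rank and a nonsingular submatrix of that order;*

*(b) deciding whether $X$ is integral of degree at most a given $h'=\tilde O(h)$, and if so listing its entries.*

*Proof.* The rank of $X$ is the rank of $\left[\begin{smallmatrix}W&B\\C&0\end{smallmatrix}\right]$ minus the order of $W$, so Theorem 4(a) computes it.

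Choose a random prime $p$ of $O(L)$ bits, or a random $p=\lambda-\alpha$. The relevant minors have degree $\tilde O(mh)$. Hence, with probability at least $1/2$, the matrix $W$ is invertible modulo $p$ and $X$ keeps its rank modulo $p$. Repeat until both hold. Elimination modulo $p$ then finds the submatrix in (a).

For (b), evaluate $X$ modulo the least power of $p$ of degree greater than $h'+1$. Let $X_1$ be the matrix of least remainders. Check that $\deg X_1\le h'$ and that $X-X_1$ has rank zero. ∎

The next lemma converts marks into compact matrices. We regard $m$ marked elements as a map $\beta:R^m\to G$, and $m$ marked characters as a map $\chi:G\to T^m$. Fewer marks are allowed.

**Lemma 6.** *Let $G$ be ordered, with $\deg G=\tilde O(mh)$ and marks $\beta,\chi$. In $\tilde O(m^\omega h)$ operations one can compute:*

*(a) a compact $\Theta$ such that, for integral $a$, the vector $\Theta a$ is integral if and only if $\beta a=0$;*

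*(b) a compact $\Gamma$ whose columns generate $\chi(G)$ in $T^m$;*

*(c) a compact $X_0$ of degree at most $h+O(L)$ with $X_0\equiv\chi\beta \pmod R$;*

*(d) the elements $\beta E$, for a given integral $m\times m$ matrix $E$ of degree $\tilde O(h)$.*

*Proof.* Split the summands into a top block $i\le m$ and $O(L)$ lower blocks $m2^j<i\le m2^{j+1}$. On the top block write $S,B,C$ for the diagonal matrix of moduli and the coordinate matrices of $\beta$ and $\chi$. On block $j$ write $S_j,B_j,C_j$.

Let $t_j$ be the largest modulus in block $j$. By (2), $m2^j\deg t_j\le\deg G$. Thus each matrix product or application of Lemma 3 on a lower block, modulo $t_j$, costs $\tilde O(m^\omega h)$.

For (a), row operations modulo $t_j$ reduce $t_jS_j^{-1}B_j$ to a matrix $B_j'$ with at most $m$ rows and the same kernel. Stack $S^{-1}B$ and the matrices $B'_j/t_j$ to get $\Theta$. Part (b) is the transposed construction. For (d), use (1) on the top block and multiply modulo $t_j$ on the others.

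In (c), block $j$ contributes $\operatorname{rem}(C_jt_jS_j^{-1}B_j,\,t_j)/t_j$, which is compact and has negative degree. On the top block write $B=\mathcal E\tilde B$. Consider a column $c$ of $C$, with modulus $s$, whose row of $B$ has $e$ digits. Put $f_i=\operatorname{rem}(z^ic,s)/s$ for $0\le i<e$. Then $f_i=zf_{i-1}-\delta_i$, where the $\delta_i$ are the base $z$ digits of $\operatorname{quo}(z^{e-1}c,s)$. Hence

$$[f_0,\dots,f_{e-1}]=[c/s,\,-\delta_1,\dots,-\delta_{e-1}]\,(I-z\mathcal N)^{-1}.$$

Only the digits need to be computed. The matrix $\tilde C$ formed by all the $f_i$ is thus compact. It has negative degree and is congruent to $CS^{-1}\mathcal E$ modulo $R$. The top block contributes $\tilde C\tilde B$, which has degree at most $h+O(L)$. ∎

### 2.4. Systems and Low-Rank Updates

Following the system-matrix viewpoint of Rosenbrock [19], we single out some rows and columns of a matrix and call them *ports*. A *system* is a triple $(A,P,Q)$ in which $A$ is integral, $P$ consists of the unit columns indexed by the row ports, and $Q$ consists of the unit rows indexed by the column ports. Its *defects* are

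$$c_1=\operatorname{rank}[A,P]-\operatorname{rank}A,\qquad c_2=\operatorname{rank}[A;Q]-\operatorname{rank}A,$$

where a semicolon denotes vertical stacking. The system is *closed* if both defects vanish, that is, if $\operatorname{im}P\subset\operatorname{im}A$ and $\ker A\subset\ker Q$.

For a closed system and $y\in\operatorname{im}A$, the vector $Qv$ is the same for all solutions of $Av=y$. We denote it by $QA^{-1}y$. The *transfer matrix* and the marks on $G(A)$ are

$$X=QA^{-1}P,\qquad \beta a=[Pa],\qquad \chi[y]=QA^{-1}y \bmod R .$$

Note that $X\equiv\chi\beta\pmod R$.

**Lemma 7.** *Let $(A,P,Q)$ be closed and let $E$ be integral. Put $A'=A+PEQ$ and $Z=I+XE$. Then $\operatorname{im}A'\subset\operatorname{im}A$, and for every $y\in\operatorname{im}A$,*

$$\{Qv: A'v=y\}=\{a: Za=QA^{-1}y\}. \tag{4}$$

*Moreover $\operatorname{rank}A'=\operatorname{rank}A-\dim\ker Z$. If $P'=PP_0$ and $Q'=Q_0Q$ select some of the ports, the defects of $(A',P',Q')$ are*

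$$\operatorname{rank}[Z,XP_0]-\operatorname{rank}Z\quad\text{and}\quad\operatorname{rank}[Z;Q_0]-\operatorname{rank}Z. \tag{5}$$

*Proof.* The inclusion follows from $\operatorname{im}P\subset\operatorname{im}A$. If $A'v=y$, then $Av=y-PEQv$, and so $ZQv=QA^{-1}y$. Conversely, suppose $Za=QA^{-1}y$, and choose $v$ with $Av=y-PEa$. Then $Qv=QA^{-1}y-XEa=a$, whence $A'v=y$. This proves (4).

Taking $y=0$ shows that $Q$ maps $\ker A'$ onto $\ker Z$, with kernel $\ker A$. This gives the rank and the second defect. Taking $y=P'a$ shows that $P'a\in\operatorname{im}A'$ exactly when $XP_0a\in\operatorname{im}Z$. This gives the first defect. ∎

## 3. An Algorithm for Computing Quotients of a Torsion Module

Let $G$ be ordered with $k$ summands, and let $V$ be a list of at most $r$ elements, where $r\geq1$. We wish to compute $G/\langle V\rangle$ with marks, assuming that the marked characters vanish on $V$. The number $k$ may be much larger than $r$, so we cannot afford to diagonalize a presentation matrix.

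For $k\ge2$, write $G=G_1\oplus G_2$, where $G_1$ consists of the first $k_1=\lceil k/2\rceil$ summands. Write $V=(V_1;V_2)$ accordingly. Let $t=s_{k_1+1}$. Then

$$tG_2=0,\qquad k\deg t\le 2\deg G. \tag{6}$$

Multiplying coordinate $i$ by $t/s_i$ and padding with zeros gives an embedding $\iota:G_2\to(R/t)^k$. Put $Y=\iota V_2$.

The plan is to compute the image of $G_1$ in the quotient and to split off most of it as a direct summand. By (6), the linear algebra modulo $t$ needed for this is cheap.

### 3.1. Relations in the Upper Half

**Lemma 8.** *At most $r$ generators of $\langle V\rangle\cap G_1$ can be found in $\tilde O(r^{\omega-1}\deg G)$ operations.*

*Proof.* While more than $4k$ elements remain in the list, select $4k$ of them. By Lemma 3 there is an invertible $2k\times 2k$ matrix over $R/t$ which, applied to the first $2k$ selected columns of $Y$, makes $k$ of them zero. Let $M$ and $M'$ be matrices of remainders representing it and its inverse. Whitehead's product

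$$\begin{bmatrix}I&M\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-M'&I\end{bmatrix}\begin{bmatrix}I&M\\0&I\end{bmatrix}\begin{bmatrix}0&-I\\I&0\end{bmatrix}$$

is unimodular over $R$ and congruent to $M\oplus M'$ modulo $t$. Apply it to the selected elements. Their span does not change, and $k$ of them now lie in $G_1$. Remove these from the list and set them aside.

Eventually $c\le\min(4k,r)$ elements remain. Lemma 3 gives generators for the kernel of their matrix $Y$ over $R/t$. The Howell form then gives a basis of $\{a\in R^c:Ya\equiv0 \bmod t\}$. Apply this $c\times c$ basis matrix to the remaining elements. The results, with the elements set aside, generate $\langle V\rangle\cap G_1$.

Each step multiplies $c$ elements, for some $c\le\min(4k,r)$, by a $c\times c$ matrix of degree $\tilde O(h)$, where $h=\lceil(\deg G)/k\rceil$. By (1), the elements can be cut into $O(k)$ rows of degree $h$. The step, including the work modulo $t$, therefore costs $\tilde O(kc^{\omega-1}h)=\tilde O(c^{\omega-1}\deg G)$. The values of $c$ sum to $O(r)$, which gives the bound. ∎

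### 3.2. Splitting Off a Direct Summand

Let $\bar G_1=G_1/(\langle V\rangle\cap G_1)$, in ordered form. For each summand $R/q$ of $\bar G_1$, write $q=q'q''$. Here $q'$ is the part of $q$ at those primes whose multiplicity in $q$ is smaller than in $t$. It is the gcd of $q$ with $(t/\gcd(q,t))^{\lceil\deg q\rceil}$, found by repeated squaring modulo $q$. The Chinese remainder theorem gives

$$\bar G_1=H\oplus H',\qquad H=\bigoplus R/q'',\qquad H'=\bigoplus R/q',\qquad tH'=0. \tag{7}$$

Let $(V_H;V';V_2)$ be the image of $V$ in $H\oplus H'\oplus G_2$.

**Lemma 9.** *There is a homomorphism $\varphi:G_2\to H$ with $\varphi V_2=V_H$. The automorphism $(x,y,v)\mapsto(x-\varphi v,\,y,\,v)$ induces an isomorphism*

$$G/\langle V\rangle\;\cong\;H\oplus\big((H'\oplus G_2)/\langle (V';V_2)\rangle\big). \tag{8}$$

*Given (7), one can compute $\varphi$ and transport $m\ge r$ marks in $\tilde O(m^{\omega-1}\deg G)$ operations.*

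*Proof.* If $V_2a=0$, then $Va\in\langle V\rangle\cap G_1$, so $V_Ha=0$. In particular, the columns of $V_H$ lie in $H[t]=\{x\in H:tx=0\}$.

The module $H[t]$ is a sum of at most $k$ modules $R/t'$ with $t'=\gcd(q'',t)$. By the choice of $q''$, each $t'$ is coprime to $t/t'$. Hence the Chinese remainder theorem provides maps $\sigma:H[t]\to(R/t)^k$ and $\pi:(R/t)^k\to H[t]$ with $\pi\sigma=1$. The matrix $Y'=\sigma V_H$ satisfies $\ker Y\subset\ker Y'$.

Use Lemma 3 to write $UYU'=\operatorname{diag}(y_i)$. Put $y_i=0$ for $i>u=\min(k,r)$. Column $i$ of $Y'U'$ is killed by the annihilator of $y_i$. In $R/t$, this implies that the column is a multiple of $y_i$. Dividing, we obtain a matrix $C$ with at most $u$ nonzero columns such that $Y'=CUY$. Set $\varphi=\pi CU\iota$. Then $\varphi V_2=V_H$.

The stated automorphism sends the relations to $(0;V';V_2)$, which proves (8). Marked elements are mapped by the automorphism. A marked character is transported by adding to its $G_2$ component the composite of its $H$ component with $\varphi$.

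In both cases we apply $C$ and $U$ to $m$ vectors over $R/t$, at a cost of $\tilde O(kmu^{\omega-2}\deg t)$. The coordinatewise conversions cost $\tilde O(m(\deg G+k\deg t))$. Now use (6). ∎

### 3.3. The Recursion

**Algorithm 1** (Quotient of $G$ by $V$, with marks)

1. If $k\le1$, take a gcd and return.
2. Find generators of $\langle V\rangle\cap G_1$ by Lemma 8.
3. Compute $\bar G_1$ recursively. Use the $G_1$ components of the marks, and mark the elements $V_1$ as well.
4. Form (7) and apply Lemma 9.
5. Compute the second summand in (8). If $k\le8r$, diagonalize its presentation matrix over $R/t$ by Lemma 3. Otherwise, order $H'\oplus G_2$ and recurse.
6. Order the direct sum of the result and $H$.

In the first case of line 5, let $U$ be the left multiplier. An element $g$ becomes $Ug$. A character, written as a row $c$ over $R/t$, becomes $cU^{-1}$.

**Proposition 10.** *With $r\le m$ and at most $m$ marks, Algorithm 1 computes $G/\langle V\rangle$ deterministically in $\tilde O(m^{\omega-1}\deg G)$ operations. The same bound holds for the common kernel of $r$ characters, provided the marked elements lie in it.*

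*Proof.* Correctness follows from Lemmas 8 and 9. In both recursive calls the marked characters vanish on the relations, as required. Apart from these calls, the cost is $\tilde O(m^{\omega-1}\deg G)$. For the first case of line 5 this follows from (6), since the presentation has at most $k\le8r$ rows and $k+r$ columns.

If $k\le8r$, there is one recursive call. It has $\lceil k/2\rceil$ summands and degree at most $\deg G$.

Suppose $k>8r$. Every modulus of $G_1$ is a multiple of $t$. Thus $\bar G_1/t\bar G_1$ is a quotient of $(R/t)^{k_1}$ by at most $r$ elements, and has a free summand of rank $k_1-r$. It follows that the first $k_1-r$ moduli of $\bar G_1$ are multiples of $t$, and these contribute nothing to $H'$. So $H'$ has at most $r$ summands, and

$$\deg H'\le r\deg t\le (2r/k)\deg G.$$

Each of the two calls therefore has at most $5k/8$ summands. Their degrees sum to at most $(1+2r/k)\deg G$.

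The depth of the recursion is $O(\log k)$. Along any branch, the terms $2r/k$ with $k>8r$ sum to at most $\frac14\sum_{j\ge0}(5/8)^j=\frac23$. Hence the degrees at any one depth sum to at most $e^{2/3}\deg G$. The number of marks grows by at most $r$ per level, so it stays $\tilde O(m)$. Summing over the levels proves the first assertion.

The common kernel of some characters is the dual of the quotient of $G^*$ by them. This gives the second assertion. ∎

**Corollary 11.** *Let $Y$ be compact, and let $J$ be the module generated by its columns modulo $R$. Mark these columns and the coordinate characters. Then $\deg J=\tilde O(mh)$, and $J$ can be computed with its marks in an expected $\tilde O(m^\omega h)$ operations.*

*Proof.* The matrix $Y=CW^{-1}B$ is the upper right block of the inverse of

$$\begin{bmatrix}I&-C&0\\0&W&-B\\0&0&I\end{bmatrix}.$$

Theorem 4(b) therefore gives an ordered module $G$ with marks such that $\chi\beta\equiv Y$. It has $\tilde O(m)$ summands and degree $\tilde O(mh)$, and $J\cong\operatorname{im}\beta/(\operatorname{im}\beta\cap\ker\chi)$.

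Compute $G/\operatorname{im}\beta$ with the generators of $G$ marked. The coordinates of the quotient map give $\tilde O(m)$ characters whose common kernel is $\operatorname{im}\beta$. Compute this kernel with the marks $\beta,\chi$. The same procedure in the dual module then divides by the kernel of $\chi$. All four calls are covered by Proposition 10. ∎

## 4. An Algorithm for Computing the Smith Form of a Sparse Matrix

The algorithm has one preliminary step and three steps that are repeated.

- **Step 0.** Replace $A$ by a block tridiagonal matrix, and bisect its block indices recursively. Process the resulting intervals from the leaves to the root by Steps 1–3.
- **Step 1.** Join the two halves of the interval. Add a random matrix at the ports, so that the system is closed and its transfer matrix has degree at most 1.
- **Step 2.** Compute the new torsion module from those of the two halves.
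- **Step 3.** Rebuild the transfer matrix from this module, so that the size of its representation does not accumulate.

### 4.1. Reduction to Block Tridiagonal Form (Step 0)

We split vertices, much as in [1]. Cut the ordering into $\ell=\lceil n/w\rceil$ consecutive groups of at most $w$ vertices. Let *bag* $j$ consist of group $j$ and the earlier vertices that have a neighbor in group $j$ or later. A bag has at most $2w$ vertices. Each vertex lies in consecutive bags, and each edge lies in some bag.

Make one copy of each row and column for every bag that contains it. Place each nonzero entry in one bag containing its row and its column. If a column lies in bags $j$ and $j+1$, add to block $j$ a linking row with entries $1$ and $-1$ at the two copies. Add linking columns for the rows in the same way. Pad with zero rows and columns so that every diagonal block has order $b=2w$.

The result is block tridiagonal. It is equivalent to $A\oplus I\oplus0$, with one diagonal 1 for each link. To see this, replace the first copy of each column by the sum of its copies. The linking rows are then supported on the other copies, where they form a unimodular matrix, and they can be used to clear those columns. Then do the same for the rows. From now on $A$ denotes the block tridiagonal matrix.

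For an interval $\mathcal I$ of block indices, let $A[\mathcal I]$ be the corresponding principal submatrix. Its *ends* are the rows and columns of its first and last blocks. We associate with $\mathcal I$ a closed system with matrix

$$A_{\mathcal I}=(A[\mathcal I]\oplus0)+P_{\mathcal I}E_{\mathcal I}Q_{\mathcal I}. \tag{9}$$

Its ports are the ends, together with at most $2b$ rows or columns of the zero block. The entries of $E_{\mathcal I}$ lie in $\Omega$. The root is an exception: it has no ports, so its matrix is $A\oplus 0$.

When processing $\mathcal I$ we use the parameters

$$m=10b,\qquad h=|\mathcal I|\,\lceil d+L\rceil .$$

The matrix (9) has $O(b|\mathcal I|)$ nonzero rows and degree $O(d+L)$. The product of its invariant factors divides a nonzero minor, so Hadamard's bound gives

$$\deg G(A_{\mathcal I})=O(mh). \tag{10}$$

The *record* of $\mathcal I$ consists of:

- $E_{\mathcal I}$ and the rank of $A_{\mathcal I}$;
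- the ordered module $G(A_{\mathcal I})$, with its marks $\beta,\chi$;
- the transfer matrix, in the form $X_0+X_1$, where $X_0$ comes from Lemma 6(c) and $X_1$ is an explicit integral matrix of degree at most $h+O(L)$.

### 4.2. Closing the Ports (Step 1)

If $\mathcal I$ has two halves, take the direct sum of their systems and the trivial system $(I_{2b},I_{2b},I_{2b})$. If $\mathcal I$ is a single block, take $(I_{3b},I_{3b},I_{3b})$. Call the result $(A^\circ,P,Q)$. It is closed and has at most $m$ ports of each kind. From the records and Lemma 2 we know its rank, its ordered module $G$ with marks $\beta,\chi$, and its compact transfer matrix $X$.

There is an explicit integral matrix $E^\circ$ of degree $O(d+L)$ such that

$$A^\circ+PE^\circ Q=A[\mathcal I]\oplus0 .$$

It cancels the identity matrix and the random matrices of the two halves. It also inserts the two coupling blocks, or the diagonal block if $|\mathcal I|=1$. The last $2b$ rows and columns of the result are zero and are among the ports.

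At the root, put $E=E^\circ$, select no ports, and go to Step 2. Otherwise, select the ends as the new ports and compute their defects for $A[\mathcal I]\oplus0$ by (5) and Lemma 5(a). Both defects are at most $2b$. Selecting a zero row raises $c_1$ by one, and selecting a zero column raises $c_2$ by one. Select enough of them to make the defects equal. Write $P_{\mathcal I}=PP_0$ and $Q_{\mathcal I}=Q_0Q$ for the selection.

**Lemma 12.** *Let $(B,P,Q)$ be a system with equal defects and at most $m$ ports of each kind. Choose the entries of $E$ independently and uniformly from $\Omega$. With probability at least $1-(m+m^2)/|\Omega|$, the system $(B+PEQ,P,Q)$ is closed and its transfer matrix has degree at most 1.*

*Proof.* Let $c$ be the common defect. The column space of $B+PEQ$ lies in that of $[B,P]$, and its row space lies in that of $[B;Q]$. So the system is closed if its rank is $\operatorname{rank}B+c$.

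Choose bases over $F$ in which $B=I\oplus0$, $P=[P_1;P_2]$ and $Q=[Q_1,Q_2]$. Both $P_2$ and $Q_2$ have rank $c$, so $P_2E_0Q_2$ has rank $c$ for some $E_0$. Then $B+\varepsilon PE_0Q$ has a minor of order $\operatorname{rank}B+c$ in which the coefficient of $\varepsilon^c$ is nonzero. Hence some minor of $B+PEQ$ of that order is a nonzero polynomial in the entries of $E$. Its total degree is at most $m$, so by the Schwartz–Zippel lemma it vanishes with probability at most $m/|\Omega|$.

Now fix all entries of $E$ except $E_{ij}$. Suppose two values $e\ne e'$ of $E_{ij}$ both give closed systems. Let $x$ and $x'$ be the $(j,i)$ entries of their transfer matrices. By (4),

$$x'+(e'-e)xx'=x .$$

If $x$ and $x'$ both had degree greater than 1, then $e'-e=1/x'-1/x$ would have negative degree. This is impossible for a nonzero element of $R$. So at most one value of $E_{ij}$ gives a closed system whose $(j,i)$ entry is too large. Summing over $i,j$ completes the proof. ∎

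Draw $E_{\mathcal I}$ at random and set $E=E^\circ+P_0E_{\mathcal I}Q_0$. Then $A_{\mathcal I}=A^\circ+PEQ$. Check by (5) that the new system is closed, and draw again if it is not.

### 4.3. The New Torsion Module (Step 2)

Put $Z=I+XE$, and let $\mu\le m$ be its order. Lemmas 5 and 7 give the rank of $A_{\mathcal I}$ and a nonsingular submatrix $Z_{11}$ of order $\nu=\operatorname{rank}Z$. Let $\Pi$ and $\Sigma$ be the selection matrices with $Z_{11}=\Pi Z\Sigma$. Define the compact matrices

$$\Phi=Z\Sigma,\qquad \Phi^+=Z_{11}^{-1}\Pi,\qquad \Psi=\Phi^+Z .$$

They satisfy $\Phi^+\Phi=I$, $\Psi\Sigma=I$ and $Z=\Phi\Psi$. Consider the maps

$$R^\mu\xrightarrow{\;f_1\;}G\oplus F^\nu\xrightarrow{\;f_2\;}T^\mu,\qquad f_1(a)=(\beta Ea,\,\Psi a),\qquad f_2(g,\xi)=\Phi\xi-\chi g. \tag{11}$$

**Lemma 13.** *We have $f_2f_1=0$ and $G(A_{\mathcal I})\cong\ker f_2/\operatorname{im}f_1$. Under this isomorphism the new marks and transfer matrix are*

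$$\beta'a=(\beta P_0a,\;\Phi^+XP_0a),\qquad \chi'(g,\xi)=Q_0\Sigma\xi \bmod R,\qquad X'=Q_0\Sigma\Phi^+XP_0. \tag{12}$$

*Proof.* For integral $y\in\operatorname{im}A^\circ$, put $\theta(y)=([y],\,Q(A^\circ)^{-1}y)$. If $v$ is integral, then

$$\theta(A^\circ v)=(0,Qv),\qquad \theta(A_{\mathcal I}v)=(\beta EQv,\;ZQv).$$

As $v$ ranges over integral vectors, $Qv$ ranges over $R^\mu$. The first formula therefore shows that $\theta$ maps onto $\{(g,x):x\equiv\chi g \bmod R\}$. If $\theta(y)=0$, then $y=A^\circ v$ with $v$ integral and $Qv=0$, so $y=A_{\mathcal I}v$.

By (4), $y$ lies in $\operatorname{im}A_{\mathcal I}$ exactly when the second component of $\theta(y)$ lies in $\operatorname{im}Z$. Consequently

$$G(A_{\mathcal I})\cong\{(g,x):x\in\operatorname{im}Z,\ x\equiv\chi g\}\big/\{(\beta Ea,Za):a\in R^\mu\}.$$

The substitution $x=\Phi\xi$ gives (11). Applying $\theta$ to $PP_0a$ gives $\beta'$. Since $a=\Sigma\xi$ solves $Za=\Phi\xi$, equation (4) gives $\chi'$ and $X'$. ∎

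It remains to replace $F^\nu$ by a small torsion module. Take $\Gamma$ and $\Theta$ from Lemma 6, and form the compact matrices

$$\mathcal C=[\,\Psi,\ \Phi^+XP_0,\ \Phi^+,\ \Phi^+\Gamma\,],\qquad \mathcal B=[\,\Phi;\ \Sigma;\ \Theta E\Sigma\,].$$

Let $\Lambda_1$ be the $R$-span of the columns of $\mathcal C$. Let $\Lambda_0$ consist of those $\xi\in\Lambda_1$ for which $\mathcal B\xi$ is integral. The map $\xi\mapsto\mathcal B\xi$ identifies $J=\Lambda_1/\Lambda_0$ with the module generated by the columns of $\mathcal{BC}$ modulo $R$.

**Proposition 14.** *The module $G(A_{\mathcal I})$, with its marks, can be computed in an expected $\tilde O(m^\omega h)$ operations.*

*Proof.* We first check that $F^\nu$ may be replaced by $J$ in (11).

If $(g,\xi)\in\ker f_2$, then $\Phi\xi$ is an integral combination of the columns of $[I,\Gamma]$. Hence $\xi=\Phi^+\Phi\xi$ lies in $\Lambda_1$.

If $\xi\in\Lambda_0$, then $a=\Sigma\xi$ and $\Theta Ea$ are integral. Thus $\beta Ea=0$, and $(0,\xi)=f_1(a)$.

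So $\ker f_2\subset G\oplus\Lambda_1$ and $0\oplus\Lambda_0\subset\operatorname{im}f_1$, as required.

Corollary 11 computes $J$ with the columns of $\mathcal C$ and the rows of $\mathcal B$ as marks. These include the $J$ components of $f_1$, $f_2$, $\beta'$ and $\chi'$. The $G$ components are known from $\beta$, $\chi$ and Lemma 6(d).

Order $G\oplus J$, which has degree $\tilde O(mh)$. Use Proposition 10 to compute $\ker f_2$, marking the columns of $f_1$ and $\beta'$ and the characters $\chi'$. By Lemma 13, the marked elements lie in this kernel and $\chi'$ vanishes on $\operatorname{im}f_1$. A second application of Proposition 10 divides by $\operatorname{im}f_1$. ∎

### 4.4. Rebuilding the Transfer Matrix (Step 3)

This step is omitted at the root. Elsewhere, apply Lemma 6(c) to the new marked module to obtain $X_0$. The matrix $X'-X_0$ is compact and integral. If $\deg X'\le1$, its degree is at most $h+O(L)$. Use Lemma 5(b) to test this bound and to list the entries of $X_1=X'-X_0$. If the test fails, return to Step 1 and draw a new $E_{\mathcal I}$.

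*Proof of Theorem 1.* Every accepted record is correct, because the randomized subroutines are Las Vegas and both conditions on $E_{\mathcal I}$ are checked exactly. By Lemma 12, each interval needs $O(1)$ draws on average.

The size of a record is controlled by (10) and the test in Step 3, independently of how the record was obtained. Each interval uses a bounded number of nested operations on compact matrices, starting from such records. The powers of $L$ hidden in the word "compact" are therefore absolute constants.

The expected cost of an interval is $\tilde O(m^\omega h)=\tilde O(w^\omega|\mathcal I|d)$. The lengths $|\mathcal I|$ sum to at most $\ell$ on each of the $O(\log n)$ levels. The total is

$$\tilde O(w^\omega\ell d)=\tilde O(w^{\omega-1}nd).$$

At the root we obtain $G(A)$ and the rank. Subtracting the number of links from Step 0 gives the rank of the original matrix, and hence its Smith form. ∎

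## 5. Performance Comparison

**Corollary 15.** *The following expected bounds are attained by Las Vegas algorithms. Tree decompositions are assumed to be given and to have $O(n)$ bags, and $w\geq1$.*

*(a) The bound of Theorem 1 holds if $A$ has bandwidth $w$, or if its graph has a tree decomposition of width $w$.*

*(b) For $M\in K^{n\times n}$, join $i\neq j$ when $M_{ij}$ or $M_{ji}$ is nonzero. The Frobenius form of $M$ takes $\tilde O(w^{\omega-1}n)$ field operations if this graph has a tree decomposition of width $w$. It takes $\tilde O(n^{(\omega+1)/2})$ field operations if the graph is planar.*

*(c) The sandpile group of a simple planar graph on $n$ vertices takes $\tilde O(n^{(\omega+1)/2})$ bit operations.*

*(d) The integral homology of a simplicial complex with $n$ faces takes $\tilde O(w^{\omega-1}n)$ bit operations, if its Hasse diagram has a tree decomposition of width $w$.*

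*Proof.* For a band matrix, interleave the rows and columns. In the other cases, list a balanced separator first, and then order the remaining parts recursively, one after another. A vertex with a neighbor across a cut must belong to the separator of a recursive call whose range contains that cut.

Taking central bags of a tree decomposition as separators therefore gives width $O(w\log n)$. Planar separators [17] give width $O(\sqrt n)$. Both orderings can be found within the stated bounds. An ordering of width $w$ on the indices of a square matrix gives width at most $2w+1$ on its rows and columns, by listing row $i$ next to column $i$.

Now apply Theorem 1 to $A$, to $\lambda I-M$, to the Laplacian, and to the boundary matrices, respectively. ∎

The table compares these bounds with the dense ones of [3, 21], for nonsingular input with $d=O(\log n)$. Logarithmic factors are omitted, and the numerical exponents use $\omega<2.38$. The algorithm has not been implemented, so the comparison is asymptotic only.

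| Structure of the matrix | Dense algorithms | Theorem 1 |
|---|---|---|
| Bounded bandwidth or treewidth | $n^{2.38}$ | $n$ |
| Bandwidth or treewidth $w$ | $n^{2.38}$ | $w^{1.38}n$ |
| Planar graph | $n^{2.38}$ | $n^{1.69}$ |

An input of width $w$ can have size proportional to $wnd$. Theorem 1 exceeds this only by the factor $w^{\omega-2}$ and logarithms. In particular, it is optimal up to logarithmic factors when $w$ is polylogarithmic in $n$.

## 6. Discussion

The algorithm never chooses between a pivot order that suits the graph and one that suits a prime. The outer recursion follows the graph. The inner recursion, Algorithm 1, follows the divisibility chain of the moduli and does not see the graph. The two communicate through $O(w)$ marks per interval. Inequality (2) ensures that many summands can only occur with small moduli, which is the tradeoff between dimension and precision used for dense matrices in [21].

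The result has three limitations. First, it is randomized. Second, over $\mathbb Q[\lambda]$ it counts field operations, and we make no claim about coefficient growth. Third, it does not return multipliers.

Explicit multipliers would not fit in the time bound. Let $M$ be tridiagonal of order $n$, with nonzero entries next to the diagonal. The last column of any right multiplier of $\lambda I-M$ has $n$ entries that are linearly independent over $K$. Written densely, that column alone has at least $n(n+1)/2$ coefficients. It remains open whether multipliers can be produced in factored form within the bound of Theorem 1.

## Appendix A. Theorem 4(b) for Matrix Polynomials

We follow the outline of the integer case [3], using the preconditioning of [14] and the lifting scheme of [18]. Let $d_1\mid\cdots\mid d_m$ be the invariant factors of $W$. Their degrees sum to at most $mh$.

**Lemma 16.** *Given the $d_i$ and a unimodular matrix $E$ of order $O(m)$ and degree $O(h)$, one can compute $m$ prescribed rows, or columns, of $E^{-1}$, the $i$th reduced modulo $d_i$, in $\tilde O(m^\omega h)$ operations.*

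*Proof.* Choose $\delta=\Theta(h)$ with $\delta\ge\max(1,\deg E)$. Let $C_j=E^{-1}\bmod\lambda^j$ and write $EC_j=I-\lambda^jR_j$, so that $\deg R_j<\delta$. Put $M_j=C_\delta R_j^2\bmod\lambda^\delta$. Substituting $E^{-1}=C_j+\lambda^jE^{-1}R_j$ into itself and comparing degrees gives

$$C_{2j+\delta}=C_j(I+\lambda^jR_j)+\lambda^{2j}M_j,\qquad R_{2j+\delta}=(R_j^2-EM_j)/\lambda^\delta .$$

Start at $j=\delta$, with $C_\delta$ found by Newton iteration. After $O(\log m)$ steps we have $j>\deg E^{-1}$, and so $C_j=E^{-1}$. Store only $C_\delta$ and the matrices $R_j$ and $M_j$.

For each power of two $u\le m$, the moduli $d_{m+1-i}$ with $u\le i<2u$ divide $q=d_{m+1-u}$, and $u\deg q\le mh$. Evaluate the recurrence for $C_j$ modulo $q$ on the corresponding rows. By (1), these can be cut into $O(m)$ rows of degree $h$, so each step costs $\tilde O(m^\omega h)$. For columns, transpose $E$. ∎

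Choose a constant matrix $M$ with random entries from $\Omega$, and redraw it if it is singular. Compute the upper triangular Hermite form $H=UWM$. By [15], this takes $\tilde O(m^\omega h)$ operations.

The product of the first $i$ diagonal entries of $H$ is the gcd of the $i\times i$ minors in the first $i$ columns of $WM$. Apply the Cauchy–Binet formula and the Schwartz–Zippel lemma for each $i$ and each of the at most $mh$ primes dividing $\det W$. With probability at least $1/2$, every such gcd equals $d_1\cdots d_i$, so the diagonal of $H$ is $D$.

In that case $d_i$ divides row $i$ of $H$. Indeed, $d_1$ divides every entry, column operations clear the first row without changing the others, and induction applies. Conversely, if the diagonal entries form a divisibility chain and each divides its row, then they are the invariant factors. We test this condition and repeat on failure.

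Thus $H=DH_1$, where $H_1$ is unit upper triangular and its $j$th column has degree at most $\deg d_j$. By the column version of (1) and by (3), $H_1^{-1}$ is, up to sign, a submatrix of the inverse of a matrix of order $O(m)$ and degree $O(h)$. That matrix is unimodular, because $H_1$ and $I-z\mathcal N$ are. Lemma 16 therefore gives the unit upper triangular matrix $V_1$ obtained from $H_1^{-1}$ by reducing the entries above the diagonal in column $j$ modulo $d_j$.

Set $V=MV_1$. Since $WMH_1^{-1}=U^{-1}D$, the matrix

$$E=WVD^{-1}$$

is integral. Its determinant is a nonzero constant, and its degree is at most $h$ because $\deg(VD^{-1})\le0$. It can be computed in $\tilde O(m^\omega h)$ operations by cutting the columns of $V$ into digits.

Finally, $W^{-1}=VD^{-1}E^{-1}$. Take for $C$ the matrix $V$ with column $i$ reduced modulo $d_i$. Take for $B$ the matrix $E^{-1}$ with row $i$ reduced modulo $d_i$, computed by Lemma 16. This proves Theorem 4(b). ∎
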